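\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Identifying a generic local Hamiltonian, up to scale and shift,\\ from any one of its eigenstates}
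\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a Hamiltonian can be identified from a state that is stationary but not thermal. Consider sufficiently many qubits and a family of Hamiltonians of bounded interaction degree that contains the quantum Ising model on a connected graph. We prove that for almost every Hamiltonian in the family, \emph{every} eigenstate determines the Hamiltonian up to scale and shift. So does every stationary state other than the maximally mixed one. Uniqueness holds among all Hamiltonians obeying the same degree bound, whatever their geometry. Within the family, an eigenstate and its Hamiltonian are already determined by the expectation values of the local terms. This establishes, for qubits, the answer proposed by Qi and Ranard, and extends the sufficiency of local marginals from Gibbs states to excited states.

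Our main tool is that analytic continuation in the couplings realizes every even permutation of the energy levels. It also shows that these generic Hamiltonians have almost no selection rules: any other bounded-degree operator connects each eigenstate to all but $O(n)$ of the $2^n$ eigenstates. These results concern exact identifiability and do not give a polynomial sample complexity. We prove such a bound, for every eigenstate, when only the longitudinal fields of a quantum Ising model with well-separated transverse fields are unknown.
\end{abstract}

\section{Introduction}

In the Hamiltonian learning problem one receives copies of a state of $n$ qubits and must find the coefficients of a local Hamiltonian
\[
H(\mu)=\sum_{\ell=1}^m \mu_\ell E_\ell .
\]
Anshu, Arunachalam, Kuwahara and Soleimanifar \cite{AAKS} solved it with polynomially many samples when the state is the Gibbs state of $H(\mu)$. Their starting point is that the marginals $e_\ell=\tr[\rho E_\ell]$ of a Gibbs state determine $\mu$. Much faster algorithms are now known, and they too rest on the thermal form of the state.

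An isolated system need not be thermal. What we can say about it at equilibrium is that its state $\rho$ is \emph{stationary}, that is, $[\rho,H(\mu)]=0$. Eigenstates, microcanonical states and long-time averages after a quench are all of this kind. Such states need not maximize entropy or minimize energy, and the convexity arguments available for Gibbs states do not apply. In this paper we show that, for almost every Hamiltonian, stationarity alone is enough to identify it. We first give three reasons for studying the question.

\paragraph{Physics perspective.}
Garrison and Grover \cite{GG} asked whether one eigenstate encodes the whole Hamiltonian, and argued from the eigenstate thermalization hypothesis that it does. That hypothesis is unproved, and it is expected to fail in some disordered systems. Qi and Ranard \cite{QR} proposed that the answer is yes for generic local Hamiltonians, and supported this with numerical examples. One would like a proof that covers large systems and all eigenstates.

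\paragraph{Verification of quantum devices.}
A device is often easier to let dephase than to thermalize. Stationarity gives linear equations for $\mu$, which are the basis of the method of Bairey, Arad and Lindner \cite{BAL}. The method works only if these equations have a one-dimensional solution space. As pointed out in \cite[Section 4.1]{AAKS}, the spectral gap that controls it lacked a rigorous bound. For excited states of large systems, we know of no earlier proof that the gap is even nonzero.

\paragraph{Sufficient statistics.}
The numbers $e_\ell$ determine a Gibbs state because they form the gradient of a strictly convex function. For an excited state they form the gradient of an energy level, which is in general neither convex nor concave, and there are $2^n$ levels to choose from. Hou et al.\ \cite{Hou} nevertheless found numerically that the $e_\ell$ of one eigenstate identify the Hamiltonian. We explain why.

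\section{Main result}

The \emph{interaction graph} of a set of Pauli strings joins two qubits if some string acts on both. An operator has \emph{degree at most $\Delta$} if the strings in its Pauli expansion have an interaction graph of maximum degree at most $\Delta$. No geometry is assumed.

\begin{definition}[Admissible family]\label{def:family}
Let $E_1,\dots,E_m$ be distinct non-identity Pauli strings on a set $\Lambda$ of $n$ qubits. The family $H(\mu)$, $\mu\in\R^m$, is \emph{$\Delta$-admissible} if
\begin{enumerate}
\item[1)] the interaction graph of $\{E_\ell\}$ has maximum degree at most $\Delta$, and
\item[2)] the $E_\ell$ include $X_i$ and $Z_i$ for every $i$, and $Z_iZ_j$ for every edge of some connected graph $G$ on $\Lambda$.
\end{enumerate}
\end{definition}

Examples are the quantum Ising model on any connected graph of bounded degree, and the family of all interactions of a fixed range on a connected lattice. A statement holds for \emph{generic} $\mu$ if it holds outside the zero set of some nonzero polynomial. It then holds with probability one after any member of the family is perturbed by noise with a density, however weak.

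\begin{problem}[Learning from a stationary state]
Given a state $\rho$ with $[\rho,H(\mu)]=0$, find $\mu$ up to a nonzero real factor.
\end{problem}

The factor cannot be found, and the maximally mixed state carries no information. Our main result is that generically these are the only obstructions.

\begin{thm}[Every stationary state determines the Hamiltonian]\label{thm:main}
For every $\Delta$ there is an $n_0(\Delta)$ such that the following holds for every $\Delta$-admissible family on $n\ge n_0(\Delta)$ qubits and generic $\mu$. Let $\rho\neq \id/2^n$ be any state that commutes with $H(\mu)$. If a Hermitian operator $W$ of degree at most $\Delta$ commutes with $\rho$, then
\[
W=aH(\mu)+b\id\qquad\text{for some }a,b\in\R .
\]
\end{thm}

The exceptional set of $\mu$ does not depend on $\rho$ or $W$. The theorem covers every eigenstate, and the long-time average of every initial state of nonzero energy. Since $W$ may live on any graph, the state also determines which qubits interact. The proof needs only that $G$ contain a path on $2^{O(\Delta)}$ vertices.

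Some genericity is necessary, as commuting Hamiltonians show. Connectivity is necessary because decoupled parts can be rescaled separately. A restriction on $W$ is necessary because $H(\mu)^2$ also commutes with $\rho$.

Theorem~\ref{thm:main} follows from a stronger statement about matrix elements.

\begin{thm}[Almost no selection rules]\label{thm:selection}
For a $\Delta$-admissible family on $n\ge n_0(\Delta)$ qubits and generic $\mu$, the spectrum of $H=H(\mu)$ is simple, and every Hermitian $W\notin\spn(\id,H)$ of degree at most $\Delta$ has these properties.
\begin{enumerate}
\item[1)] For each eigenstate $\psi$ of $H$, fewer than $4^{2\Delta+1}n$ of the other eigenstates $\phi$ satisfy $\bra\phi W\ket\psi=0$.
\item[2)] The Lie algebra generated by $iH$ and $iW$ contains $\mathfrak{su}(2^n)$.
\end{enumerate}
\end{thm}

Thus any such $W$, used as a control field, makes the system fully controllable. Next we show that for an eigenstate one does not need the whole state.

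\begin{thm}[The marginals of an eigenstate are sufficient]\label{thm:marginals}
For a $\Delta$-admissible family on $n\ge n_0(\Delta)$ qubits and generic $\mu$, let $\psi$ be any eigenstate of $H(\mu)$. Suppose that $\mu'\neq0$ and that $\phi$ is an eigenstate of $H(\mu')$ with
\[
\bra\phi E_\ell\ket\phi=\bra\psi E_\ell\ket\psi\qquad\text{for all }\ell\in[m].
\]
Then $\mu'$ is a multiple of $\mu$, and $\phi=\psi$ up to a phase.
\end{thm}

Here $\mu'$ need not be generic and its eigenvalue may be degenerate. With slightly larger marginals, $\mu$ can be found by linear algebra. Let $O$ range over the Pauli strings proportional to a nonzero commutator $[E_a,E_b]$, and set $K_{O,\ell}=\bra\psi\, i[O,E_\ell]\,\ket\psi$.

\begin{thm}[The stationarity equations have a unique solution]\label{thm:linear}
For a $\Delta$-admissible family on $n\ge n_0(\Delta)$ qubits, generic $\mu$, and every eigenstate $\psi$ of $H(\mu)$, we have $\ker K=\R\mu$. If $\gamma>0$ is the least nonz-ero singular value of $K$, then $\pm\mu/\|\mu\|_2$ can be learned to $\ell_2$-error $\varepsilon$, with probability $1-\delta$, from single-qubit measurements on $O(\gamma^{-2}\varepsilon^{-2}\log(n/\delta))$ copies of $\psi$.
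\end{thm}

We do \emph{not} prove that $\gamma\ge1/\mathrm{poly}(n)$. So Theorem~\ref{thm:linear} falls short of sample efficiency in the sense of \cite{AAKS}. We obtain sample efficiency for all eigenstates in one special case, through a variance lower bound.

\begin{thm}[A polynomial bound for unknown fields]\label{thm:poly}
Let $H=V+\sum_i g_iX_i$, where $V$ is diagonal in the $Z$ basis, $|g_i|\le1$, and any two of the numbers $0,g_1^2,\dots,g_n^2$ differ by at least $\eta>0$. For every eigenstate $\psi$ of $H$ and every $v\in\R^n$,
\[
\Var_\psi\Big[\sum_i v_iZ_i\Big]\ \ge\ \Omega\Big(\frac{\eta^3}{n^4\|H\|^4}\Big)\,\|v\|_\infty^2 .
\]
Suppose also that $g$ is known and $V=V_0+\sum_ih_iZ_i$, where $V_0$ is a known combination of Pauli strings of bounded weight with coefficients in $[-1,1]$. Then $h\in[-1,1]^n$ can be learned to $\ell_2$-error $\varepsilon$, with probability $1-\delta$, from any eigenstate, using $\mathrm{poly}(n,1/\eta,1/\varepsilon,\log(1/\delta))$ copies and time.
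\end{thm}

\section{Proof overview}

\subsection{From one eigenstate to all of them}

We have no analytic control of highly excited eigenstates. Instead we let the couplings be complex. Moving them around a closed loop permutes the energy levels. Start at a classical Ising model, whose levels are labeled by bit strings, and move one transverse field around a branch point. This flips one bit, conditioned on the values of its neighbors. These conditional flips are universal for reversible computation, so every even permutation of the levels occurs.

It follows that the eigenstates of a generic Hamiltonian are algebraically interchangeable. Take a matrix that depends polynomially on the Hamiltonian and on a few of its eigenprojectors. If it has large rank in one example, it has large rank for every choice of eigenprojectors of a generic Hamiltonian (Lemma~\ref{lem:exchange}).

\subsection{Adding one qubit at a time}

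We still need one eigenstate whose only local parent Hamiltonian is the true one. We obtain it by growing the system. A new qubit is coupled weakly and tuned close to a transition $\psi\to\phi$ of the old system. The enlarged system then has an eigenstate of the approximate form $\psi\otimes\ket++\epsilon\,\phi\otimes\ket-$.

We show that the space of parents of this state is no larger than that of $\psi$. If it is equally large, then each parent of $\psi$ must be compatible with $\phi$. Since $\phi$ is arbitrary, each parent then commutes with the Hamiltonian away from the new qubit. Trying this at two distant places makes the parent a conserved quantity, and a similar growth argument rules those out. So the space of parents keeps shrinking until only the true Hamiltonian remains.

\subsection{From eigenstates to stationary states and marginals}

Each equation $\bra\phi W\ket\psi=0$ is a linear condition on $O(n)$ unknowns. After $O(n)$ such equations, some further equation is redundant. By interchangeability all further equations are then redundant, so $\psi$ is an eigenstate of $W$. This gives Theorem~\ref{thm:selection}. Commuting with a nontrivial stationary state imposes at least $2^{n-1}$ such equations, which gives Theorem~\ref{thm:main}.

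For the marginals, the role of strong convexity is played by nondegeneracy. The Hessian of the ground energy is semidefinite, and its kernel consists of parent Hamiltonians. So it has rank $m-1$, and by interchangeability so does the Hessian of every level. The marginals of each level therefore sweep out a hypersurface with normal vector $\mu$.

\section{Further discussions}

\subsection{Connection to previous work}

After \cite{AAKS}, efficient algorithms for Gibbs states were found at high temperature \cite{HKT} and then at all temperatures \cite{BLMT,CAN}. Ji and Wang \cite{JW} removed the volume dependence from the strong convexity bound. The most recent algorithms also handle unknown structure or thermal metastable states \cite{Ber,WYC,Yang}. All of these results are quantitative, and all assume a form of thermal equilibrium. Our main results are qualitative and assume only stationarity.

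Reconstruction from a single eigenstate was proposed in \cite{QR,CC,GST}, and from general stationary states in \cite{BAL}. Qi and Ranard observed that, for a given size and eigenstate, one example of uniqueness implies generic uniqueness, and they found examples numerically on short chains. Zhou and Zhou \cite{ZZ} counted equations to predict the size at which recovery becomes possible. We keep the reduction to an example. What is new is that we produce examples for all large systems, and that one example serves for all eigenstates and all nontrivial stationary states. The algorithm in Theorem~\ref{thm:linear}, and its dependence on $\gamma$, come from \cite{BAL}. Our contribution there is that $\ker K=\R\mu$.

Several other ingredients have precedents. That energy levels are branches of one analytic function goes back to Bender and Wu \cite{BW}. Our use of high transitivity is modeled on the uniform position principle of Harris \cite{Har}. The last step in Theorem~\ref{thm:marginals} is the classical biduality argument; see \cite{PSW} for the relation between quantum marginals and dual varieties. The absence of local conserved quantities is known for specific chains by other methods \cite{Shi,Chi}. Generic nondegeneracy of energy gaps appears in \cite{Hua}, and the controllability criterion that we use appears in \cite{Alt}.

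\subsection{Open questions}

The main open question is quantitative. Is the variance of every normalized local operator orthogonal to $\id$ and $H$ at least $1/\mathrm{poly}(n)$ in every eigenstate of a randomly perturbed $H$? This would be the counterpart, for eigenstates, of the variance bound in \cite{AAKS}. Our proof uses extremely fine resonances and does not give it.

Our examples also require that couplings can be varied one at a time. They do not cover translation-invariant families, or disorder in the fields alone. Finally, it would be interesting to recover the terms in a bounded region from the marginal on a slightly larger region.

\section{Preliminaries}

\subsection{Local operators}

From now on, ``connected'' and ``adjacent'' refer to the graph $G$ of Definition~\ref{def:family}. Put $d=2\Delta$. We fix a second graph $G'$ on $\Lambda$, of maximum degree at most $d$, that contains the interaction graph of the family. It will accommodate the operator $W$. For $A\subseteq\Lambda$ we define two real spaces of operators on $A$:
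\begin{itemize}
\item $\cI_A$ is spanned by the $X_i$ and $Z_i$ with $i\in A$, and the $Z_iZ_j$ with $ij$ an edge of $G$ inside $A$;
\item $\cL_A$ is spanned by $\id$ and the Pauli strings whose support is a clique of $G'$ inside $A$.
\end{itemize}
Then $\cI_A\subseteq\cL_A$ and $\dim\cL_A\le4^{d+1}|A|$. The strings in $\cL_A$ have weight at most $d+1$. We write $A+x$ for $A\cup\{x\}$, and use the constants
\[
a_0=2^d+3d+4,\qquad a_1=(1+4^{d+1})a_0 .
\]

\subsection{Some mathematical facts}

We often use that the kernel of a limit of linear maps has dimension at least the limit superior of the dimensions of their kernels. We also use two standard results.

\begin{fact}[\cite{SPMH}]\label{fact:gates}
The NOT, CNOT and Toffoli gates on $t$ bits generate every even permutation of $\{0,1\}^t$, without ancillas. For $t\le2$, NOT and CNOT generate all permutations.
\end{fact}

\begin{fact}[see \cite{vdD}]\label{fact:semi}
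Let $\Sigma\subseteq\R^m\times\R^{m'}$ be semialgebraic. Its projection to $\R^m$ either lies in the zero set of a nonzero polynomial, or contains a nonempty open set over which $\Sigma$ has a continuously differentiable section.
\end{fact}

The next lemma is a matrix version of the Schwartz--Zippel bound.

\begin{lem}\label{lem:rank}
A nonzero complex combination of Pauli strings of weight at most $w$ on $t$ qubits has rank at least $2^{t-w}$.
\end{lem}

\begin{proof}
We induct on $w$. A multiple of $\id$ has full rank. Otherwise, for some qubit the operator is $\id\otimes O_0+X\otimes O_1+Y\otimes O_2+Z\otimes O_3$ with $O_1,O_2,O_3$ not all zero. Its off-diagonal blocks in the $Z$ and $X$ bases of that qubit are $O_1\pm iO_2$ and $O_3\pm iO_2$. One of these is nonzero. It has weight at most $w-1$ on $t-1$ qubits, so its rank is at least $2^{t-w}$.
\end{proof}

\section{Interchanging the eigenstates}

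Let $A$ be connected, let $D=2^{|A|}$, and let $\cF\supseteq\cI_A$ be a real space of Hermitian operators on $A$. Let $\cU$ be the set of operators in the complex span of $\cF$ that have $D$ distinct eigenvalues. This is the complement of a hypersurface, so it is connected. Let $\cU_r$ be the set of tuples $(H,P_1,\dots,P_r)$, where $H\in\cU$ and the $P_j$ are distinct rank-one spectral projectors of $H$. It is a finite covering space of $\cU$.

\begin{lem}[Monodromy]\label{lem:monodromy}
Loops in $\cU$ realize every even permutation of the eigenvalues. The space $\cU_r$ is connected for $r\le\max(2,D-2)$.
\end{lem}

\begin{proof}
Take the base point $V=\sum_ih_iZ_i+\sum_{ij}J_{ij}Z_iZ_j\in\cI_A$, with coefficients that are linearly independent over $\mathbb Q$. Its eigenvalues are distinct and are labeled by $z\in\{\pm1\}^A$. Fix $i$, and write $V(z)=a(y)+b(y)z_i$, where $y$ lists the other spins and $b(y)=h_i+\sum_jJ_{ij}y_j$. For $t\in\C$, the eigenvalues of $V+tX_i$ are
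\[
a(y)\pm\sqrt{b(y)^2+t^2}.
\]
They are distinct for all but finitely many $t$. The number $b(y)^2$ is nonzero, depends only on the neighbors of $i$, and takes different values on different configurations of those neighbors.

Fix one configuration, with value $b_0$ of $b$. Choose a loop based at $t=0$ that avoids the exceptional values, winds once around $\sqrt{-1}\,b_0$, and winds around no other branch point. Along this loop the square root changes sign exactly when $b(y)=b_0$. The resulting permutation flips $z_i$ if the neighbors of $i$ are in the chosen configuration, and does nothing otherwise.

Products of these permutations give NOT on $i$, CNOT from any neighbor to $i$, and Toffoli from any two neighbors to $i$. The CNOT gates give swaps along edges, and hence all permutations of the qubits. If $|A|\ge3$, some vertex has two neighbors. So all NOT, CNOT and Toffoli gates occur, and Fact~\ref{fact:gates} applies. The alternating group is $(D-2)$-transitive, and for $D=2$ we have the full symmetric group. Hence loops act transitively on the fibers of $\cU_r$.
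\end{proof}

\begin{lem}[Interchange]\label{lem:exchange}
Let $r\le\max(2,D-2)$, and let $\mathsf M(H,P_1,\dots,P_r)$ be a matrix with polynomial entries. Let $\varrho$ be its largest rank on $\cU_r$. Then a generic $H\in\cF$ has simple spectrum, and $\mathsf M$ has rank $\varrho$ for every choice of distinct eigenprojectors $P_1,\dots,P_r$ of $H$.
\end{lem}

\begin{proof}
Some $\varrho\times\varrho$ minor is a holomorphic function on $\cU_r$ that is not identically zero. Since $\cU_r$ is connected, this function vanishes on no open set. Its product over all tuples above $H$ is therefore a nonzero function on $\cU$.

The eigenprojector for the eigenvalue $\lambda_j$ is $\prod_{l\ne j}(H-\lambda_l)/(\lambda_j-\lambda_l)$. So the product is rational in $H$ and its eigenvalues, and symmetric in the latter. It is thus a rational function of $H$. Its numerator times the discriminant is a nonzero polynomial on the complex span of $\cF$, and hence on $\cF$. The conclusion holds wherever this polynomial is nonzero.
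\end{proof}

\section{Uniqueness of the parent Hamiltonian}

For a vector $\psi$ on a connected set $A$, define its space of parents by
\[
\cK(\psi)=\{W\in\cL_A:\ W\psi=0\}.
\]
Let $\kappa(A)\ge1$ be the least value of $\dim\cK(\psi)$ over eigenvectors $\psi$ of operators in $\cI_A$ with simple spectrum. If $P$ projects onto $\psi$, the complex span of $\cK(\psi)$ is the kernel of
\begin{equation}\label{eq:parentmap}
W\mapsto(WP,\ PW)
\end{equation}
on the complex span of $\cL_A$. By Lemma~\ref{lem:exchange}, every eigenvector of a generic $H\in\cI_A$ has $\dim\cK(\psi)=\kappa(A)$. The goal of this section is the following.

\begin{prop}\label{prop:parent}
If $n\ge n_0(\Delta)$, then $\kappa(\Lambda)=1$.
\end{prop}

\subsection{Attaching a qubit}

Let $A$ be connected, and let $x\notin A$ be adjacent to $y\in A$. For $H\in\cI_A$ and real $\omega,\epsilon$, define
\begin{equation}\label{eq:attach}
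H_{\omega,\epsilon}=H-\tfrac\omega2X_x+\epsilon Z_yZ_x=
\begin{pmatrix}H-\omega/2&\epsilon Z_y\\ \epsilon Z_y&H+\omega/2\end{pmatrix}\in\cI_{A+x}.
\end{equation}
The blocks refer to the eigenbasis $\ket+,\ket-$ of $X_x$.

\begin{lem}[Resonance]\label{lem:resonance}
Let $H\in\cI_A$ be generic, and let $\psi,\phi$ be two distinct eigenvectors of $H$. Then $\bra\phi Z_y\ket\psi\ne0$. Moreover, there is a sequence of operators in $\cI_{A+x}$ with simple spectrum that have eigenvectors
\begin{equation}\label{eq:resonant}
\psi_k\otimes\ket++\epsilon_k\,\phi_k\otimes\ket-,\qquad
\psi_k\to\psi,\quad\phi_k\to\phi,\quad 0\ne\epsilon_k\to0 .
\end{equation}
All vectors and scalars here are taken real.
\end{lem}

\begin{proof}
The polynomial $\tr[P_1Z_yP_2Z_y]$ is nonzero for two suitable eigenprojectors of $\sum_ig_iX_i$ with generic $g$. Lemma~\ref{lem:exchange} gives the first claim.

Let $\lambda,\lambda'$ be the eigenvalues of $\psi,\phi$. Suppose $\omega$ is neither zero nor a difference of eigenvalues of $H$. Then $H_{\omega,\epsilon}$ has simple spectrum for small $\epsilon$. By first-order perturbation theory, it has an eigenvector $\psi_\epsilon\otimes\ket++\epsilon\chi_\epsilon\otimes\ket-$ with
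\[
\psi_\epsilon\to\psi,\qquad \chi_\epsilon\to\chi(\omega):=-(H-\lambda+\omega)^{-1}Z_y\psi\qquad(\epsilon\to0).
\]
As $\omega\to\lambda-\lambda'$, the vector $(\omega-\lambda+\lambda')\chi(\omega)$ tends to $-\bra\phi Z_y\ket\psi\,\phi$, which is nonzero. Take a sequence of such $\omega$, and for each one take $\epsilon$ small enough.
\end{proof}

\subsection{Eigenstates have no relations on small sets}

\begin{lem}\label{lem:faithful}
Let $A$ be connected and let $B\subseteq A$ satisfy $|A|\ge|B|+2^{|B|}$. Let $\psi,\phi$ be distinct eigenvectors of a generic $H\in\cI_A$. If $S$ and $C$ are operators on $B$ with $S\psi+C\phi=0$, then $S=C=0$.
\end{lem}

\begin{proof}
For $A'\subseteq A$, let $r(A')$ be the largest rank of the marginal on $B\cap A'$ of an eigenvector of an operator in $\cI_{A'}$ with simple spectrum. This number is multiplicative over the connected components of $A'$. It does not decrease when $A'$ grows, since new qubits can be left uncoupled. In both statements we rescale the uncoupled parts to keep the spectrum simple.

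We claim that if $B\subseteq A'\subsetneq A$ and $r(A')<2^{|B|}$, then adding a suitable qubit of $A$ increases $r$. Some component $A''$ of $A'$ has $r(A'')<2^{|B\cap A''|}$. As $A$ is connected, some $x\in A\setminus A'$ is adjacent to $A''$. Take a generic operator in $\cI_{A''}$. By Lemma~\ref{lem:exchange}, each of its eigenvectors $\psi$ attains the rank $r(A'')$. The eigenvectors span the whole space. So some eigenvector $\phi$ has a marginal whose support is not contained in that of $\psi$.

The support of the marginal of \eqref{eq:resonant} is the sum of the supports for $\psi_k$ and $\phi_k$. For large $k$ its dimension exceeds $r(A'')$. Leaving the other components uncoupled proves the claim.

Start from $A'=B$. After at most $2^{|B|}-1$ additions the rank is $2^{|B|}$, and at least one qubit $u\in A$ is unused. Add the unused qubits without coupling them, with a field along $X$ on $u$. We get an operator in $\cI_A$ with simple spectrum and with eigenvectors $\xi\otimes\ket+_u$ and $\xi\otimes\ket-_u$, where $\xi$ has a marginal of full rank on $B$. Let $P_1,P_2$ be their projectors and $v$ their sum. The map
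\[
(S,C)\mapsto SP_1v+CP_2v
\]
is injective in this example. Keeping $v$ fixed, Lemma~\ref{lem:exchange} shows that it is injective for every pair of distinct eigenprojectors of a generic $H$.
\end{proof}

In the next two subsections, $B$ is the set of neighbors of $x$ in $G'$ that lie in $A$, so $|B|\le d$. For each $\epsilon\ne0$, every element of $\cL_{A+x}$ can be written uniquely as
\begin{equation}\label{eq:block}
\begin{pmatrix}W&\epsilon S^\dagger\\ \epsilon S&W+C\end{pmatrix},
\end{equation}
where $W\in\cL_A$, $S$ is an operator on $B$, and $C$ is a Hermitian operator on $B$. Let $\cT$ be the real vector space of all triples $(W,S,C)$ of this type.

\subsection{Conserved quantities}

\begin{lem}\label{lem:conserved}
Let $A$ be connected with $|A|\ge a_1$. For generic $H\in\cI_A$, every $W\in\cL_A$ that commutes with $H$ lies in $\spn(\id,H)$.
\end{lem}

\begin{proof}
Let $\nu(A)\ge2$ be the least dimension of $\{W\in\cL_A:[H,W]=0\}$ over $H\in\cI_A$. It is attained for generic $H$. We show that if $A$ is connected, $|A|\ge a_0$, and $x\notin A$ is adjacent to $A$, then
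\begin{equation}\label{eq:nu}
\nu(A+x)\le\nu(A),\qquad\text{with equality only if }\nu(A)=2 .
\end{equation}
This suffices. A connected set of size $a_0$ has $\nu\le4^{d+1}a_0$, and any connected set of size at least $a_1$ is reached from one by at least $4^{d+1}a_0$ additions.

Take a generic $H\in\cI_A$, with eigenvalues $\lambda_1,\dots,\lambda_D$. Let $\omega$ be different from zero and from all $\lambda_j-\lambda_l$. Require that \eqref{eq:block} commute with \eqref{eq:attach}, divide the off-diagonal block by $\epsilon$, and let $\epsilon\to0$. We find that the system
\begin{equation}\label{eq:limitconserved}
[H,W]=0,\qquad[H,C]=0,\qquad[H,S]+\omega S=[W,Z_y]+CZ_y
\end{equation}
has a solution space in $\cT$ of dimension at least $\nu(A+x)$.

Since $C$ commutes with $H$, it has an eigenvector of $H$ as an eigenvector. Lemma~\ref{lem:faithful} then gives $C=c\id$. In the eigenbasis of $H$, the operator $W$ is diagonal with entries $w_j$, and
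\begin{equation}\label{eq:entries}
S_{jl}=\frac{w_j-w_l+c}{\lambda_j-\lambda_l+\omega}\,(Z_y)_{jl}.
\end{equation}
By Lemma~\ref{lem:resonance}, $(Z_y)_{jl}\ne0$ for $j\ne l$.

Put $R=4^d+1$, and note that $D\ge4R$. Suppose that one operator $W$ extends to solutions $(W,S_k,c_k\id)$ at $R$ distinct allowed values $\omega_k$. The $S_k$ act on $B$, so they satisfy a nontrivial complex relation $\sum_k\alpha_kS_k=0$. By \eqref{eq:entries},
\begin{equation}\label{eq:rational}
\sum_{k=1}^R\alpha_k\,\frac{w_j-w_l+c_k}{\lambda_j-\lambda_l+\omega_k}=0\qquad\text{for all }j\ne l .
\end{equation}
We use this identity twice.

First take $W=0$. A nonzero solution then has $c\ne0$, by \eqref{eq:entries}. If there were such solutions at $R$ values of $\omega$, then $\sum_k\alpha_kc_k/(t+\omega_k)$ would be a nonzero rational function with at least $D-1$ zeros. This is impossible, as its numerator has degree less than $R$. So for all but finitely many $\omega$, a solution of \eqref{eq:limitconserved} is determined by $W$. This proves the inequality in \eqref{eq:nu}.

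Now suppose that equality holds. Then every $W\in\cL_A$ commuting with $H$ extends to a solution for all but finitely many $\omega$. Clearing denominators in \eqref{eq:rational} gives polynomials $p$ and $q\ne0$, of degree less than $R$, with
\[
(w_j-w_l)\,q(\lambda_j-\lambda_l)=p(\lambda_j-\lambda_l)\qquad(j\ne l).
\]
Let $f=p/q$. The equation
\[
f(t-\lambda_1)-f(t-\lambda_2)=w_2-w_1
\]
holds at $t=\lambda_j$ for at least $D-2R$ values of $j$. With denominators cleared it has degree at most $2R-2$, so it holds identically. Then $f'$ is a periodic rational function, hence constant, and $f$ is affine.

Consequently there are constants $a,b$ with $w_j=a\lambda_j+b$ for all but at most $R$ values of $j$. The operator $W-aH-b\id$ has weight at most $d+1$ and rank at most $R<2^{|A|-d-1}$. By Lemma~\ref{lem:rank} it is zero. Hence $\nu(A)=2$.
\end{proof}

\subsection{Shrinking the space of parents}

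\begin{lem}\label{lem:step}
Let $A$ be connected with $|A|\ge a_0$, and let $x\notin A$ be adjacent to $A$. Then $\kappa(A+x)\le\kappa(A)$. If equality holds, then for generic $H\in\cI_A$, every eigenvector $\psi$ of $H$, and every $W\in\cK(\psi)$,
\[
\tr_B[H,W]=0 .
\]
\end{lem}

\begin{proof}
Let $\phi$ be another eigenvector of $H$. The operator \eqref{eq:block}, with $\epsilon=\epsilon_k$, annihilates \eqref{eq:resonant} exactly when
\[
W\psi_k+\epsilon_k^2S^\dagger\phi_k=0,\qquad S\psi_k+(W+C)\phi_k=0 .
\]
This system has a solution space in $\cT$ of dimension at least $\kappa(A+x)$. So does its limit,
\begin{equation}\label{eq:limitparent}
W\psi=0,\qquad S\psi+(W+C)\phi=0 .
\end{equation}
By Lemma~\ref{lem:faithful}, a solution with $W=0$ is zero. So the solutions of \eqref{eq:limitparent} map injectively into $\cK(\psi)$, and $\kappa(A+x)\le\kappa(A)$.

Suppose that equality holds, and fix $W\in\cK(\psi)$. Then for every eigenvector $\phi\ne\psi$ there are $S$ and $C$, depending on $\phi$, that satisfy \eqref{eq:limitparent}. We now eliminate them.

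Let $Q$ be the projector onto the kernel of the marginal of $\psi$ on $A\setminus B$. The rank of $\id-Q$, as an operator on $A\setminus B$, is at most $2^d$. Let $O=QOQ$ be Hermitian and act on $A\setminus B$. Then $O\psi=0$, and $O$ commutes with $S$ and $C$. Applying $\bra\phi O$ to the second equation in \eqref{eq:limitparent} gives
\[
\bra\phi OW\ket\phi=-\bra\phi OC\ket\phi .
\]
The right side is real, so $\bra\phi[W,O]\ket\phi=0$. This also holds for $\phi=\psi$. Summing over all eigenvectors, weighted by their eigenvalues, we obtain
\[
0=\tr\big[H[W,O]\big]=\tr\big[O[H,W]\big].
\]
As $O$ is arbitrary, $Q\,(\tr_B[H,W])\,Q=0$. Therefore $\tr_B[H,W]$ has rank at most $2^{d+1}$. It has weight at most $d+2$ and acts on at least $|A|-d$ qubits. If it were nonzero, Lemma~\ref{lem:rank} would give it rank at least $2^{|A|-2d-2}>2^{d+1}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:parent}}

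Let $A$ be connected with $|A|\ge a_1$. Suppose that $x_1,x_2\notin A$ are both adjacent to $A$ and are at distance more than $4$ in $G'$. We claim that
\begin{equation}\label{eq:drop}
\kappa(A)=1\qquad\text{or}\qquad\min\{\kappa(A+x_1),\kappa(A+x_2)\}<\kappa(A).
\end{equation}
Assume that neither addition lowers $\kappa$. Take a generic $H\in\cI_A$, an eigenvector $\psi$, and $W\in\cK(\psi)$. By Lemma~\ref{lem:step}, the partial traces of $[H,W]$ over the two neighborhoods $B_1$ and $B_2$ both vanish. So every Pauli string that occurs in $[H,W]$ acts on both $B_1$ and $B_2$. But such a string has diameter at most $2$ in $G'$, while $B_1$ and $B_2$ are at distance more than $2$. Hence $[H,W]=0$. Lemma~\ref{lem:conserved} gives $W\in\spn(\id,H)$, and therefore $\kappa(A)=1$. This proves \eqref{eq:drop}.

Since $G$ is connected and has bounded degree, for large $n$ it contains a path on at least $a_1+2\cdot4^{d+1}a_1(d^5+1)+2$ vertices. Let $A$ consist of the $a_1$ middle vertices of the path, so that $\kappa(A)\le4^{d+1}a_1$. Let $x_1,x_2$ be the vertices of the path just to the left and right of $A$.

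At most $d^5$ vertices are within distance $4$ of $x_1$ in $G'$. After extending $A$ to the right at most $d^5$ times, we can therefore apply \eqref{eq:drop}. These extensions do not increase $\kappa$, by Lemma~\ref{lem:step}. One more vertex then lowers $\kappa$, unless it is already $1$. After at most $4^{d+1}a_1$ such rounds we have a connected set with $\kappa=1$. Finally, add the remaining vertices of $\Lambda$ one at a time, keeping the set connected. By Lemma~\ref{lem:step}, $\kappa$ stays equal to $1$. \qed

\section{Proofs of the main theorems}

Let $\cF=\{H(\mu):\mu\in\R^m\}$, so that $\cI_\Lambda\subseteq\cF\subseteq\cL_\Lambda$. Put $D=2^n$ and $M=4^{d+1}n$, and take $n_0$ large enough that $D\ge2M+2$.

Every Hermitian $W$ of degree at most $\Delta$ lies in $\cL_\Lambda$ for some allowed $G'$, namely the union of its interaction graph with that of the family. There are finitely many choices of $G'$. It is therefore enough to prove Theorems~\ref{thm:main} and~\ref{thm:selection} for a fixed $G'$ and all $W\in\cL_\Lambda$.

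Proposition~\ref{prop:parent} gives an example in $\cF$ where \eqref{eq:parentmap} has a one-dimensional kernel. Apply Lemma~\ref{lem:exchange} to $\cF$. For generic $H\in\cF$ we obtain:
\begin{equation}\label{eq:unique}
\text{if $W\in\cL_\Lambda$ shares an eigenvector with $H$, then }W\in\spn(\id,H).
\end{equation}
Below, $\lambda_1<\dots<\lambda_D$ are the eigenvalues of $H$, $\psi_j$ are its eigenvectors, and $W_{jl}=\bra{\psi_j}W\ket{\psi_l}$.

\subsection{Selection rules and stationary states}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
For distinct eigenprojectors $P_0,\dots,P_s$ with $s\le M-1$, consider the operators $W$ in the complex span of $\cL_\Lambda$ such that
\[
P_kWP_0=P_0WP_k=0\qquad(k=1,\dots,s).
\]
By Lemma~\ref{lem:exchange}, for generic $H$ the dimension $d_s$ of this space does not depend on the projectors chosen. We have $M\ge d_0\ge d_1\ge\dots\ge d_{M-1}\ge2$. So $d_s=d_{s+1}$ for some $s\le M-2$. For this $s$, the conditions for any $s$ projectors imply the condition for any further projector.

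Suppose that $W\in\cL_\Lambda$ has at least $M$ vanishing off-diagonal entries in row $j$. Then all off-diagonal entries in that row vanish, so $\psi_j$ is an eigenvector of $W$. By \eqref{eq:unique}, $W\in\spn(\id,H)$. This proves the first part.

For the second part, apply Lemma~\ref{lem:exchange} to $\tr[H(P_1-P_2-P_3+P_4)]$ and $\tr[H(P_1-2P_2+P_3)]$. Neither vanishes identically, because changing the last projector changes its value. So for generic $H$ the differences $\lambda_l-\lambda_j$, $j<l$, are all distinct.

Applying real polynomials in $\ad_{iH}^2$ to $iW$ therefore isolates each pair of entries $W_{jl},W_{lj}$. When $W_{jl}\ne0$, one more commutator with $iH$ yields the copy of $\mathfrak{su}(2)$ on $\psi_j,\psi_l$. By the first part, the graph of nonzero entries has minimum degree at least $D/2$, so it is connected. The copies of $\mathfrak{su}(2)$ along a connected graph generate $\mathfrak{su}(D)$.
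\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The spectrum of $H$ is simple, so $\rho=\sum_jp_j\ket{\psi_j}\bra{\psi_j}$. The condition $[W,\rho]=0$ says that $W_{jl}=0$ whenever $p_j\ne p_l$. The $p_j$ take at least two values. Choose $j$ so that $p_j$ is a least frequent value. Then row $j$ of $W$ has at least $D/2\ge M$ vanishing off-diagonal entries. By Theorem~\ref{thm:selection}, $W\in\spn(\id,H)$.
\end{proof}

\subsection{Local marginals}

Define two symmetric forms on $\cF\cong\R^m$. The first is the Hessian of the level $\lambda_j(\mu)$, and the second is a double commutator:
\begin{align*}
\nabla^2\lambda_j(U,W)&=\sum_{l\ne j}\frac{U_{jl}W_{lj}+W_{jl}U_{lj}}{\lambda_j-\lambda_l},\\
T_j(U,W)&=\bra{\psi_j}[W,[H,U]]\ket{\psi_j}=\sum_{l\ne j}(\lambda_l-\lambda_j)(U_{jl}W_{lj}+W_{jl}U_{lj}).
\end{align*}

\begin{lem}[Nondegeneracy of every level]\label{lem:hessian}
For generic $\mu$ and every $j$, both forms have kernel $\R\mu$.
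\end{lem}

\begin{proof}
Both kernels contain $\mu$. For $j=1$ both forms are semidefinite, and a null vector is an element of $\cF$ that has $\psi_1$ as an eigenvector. The elements of $\cF$ are traceless, so \eqref{eq:unique} shows that the rank is $m-1$.

The form $T_j$ is polynomial in $H$ and the projector $P$ onto $\psi_j$. The Hessian equals $\tr[PU\Gamma W]+\tr[PW\Gamma U]$, where $\Gamma=(\lambda-H+P)^{-1}-P$ and $\lambda=\tr[HP]$. It becomes polynomial after multiplication by $\det(\lambda-H+P)$, which is nonzero. Lemma~\ref{lem:exchange} now gives rank at least $m-1$ for every $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marginals}]
Write $e(\phi)=(\bra\phi E_\ell\ket\phi)_{\ell\in[m]}$. First-order perturbation theory gives $e(\psi_j)=\nabla\lambda_j(\mu)$.

Fix $j$. Let $\Sigma$ be the set of triples $(\mu,\mu',\phi)$ with the following properties: $\mu$ lies in the generic set of Lemma~\ref{lem:hessian}, $\mu'\notin\R\mu$, and $\phi$ is a unit eigenvector of $H(\mu')$ with $e(\phi)=\nabla\lambda_j(\mu)$. This set is semialgebraic. We show that its projection to $\mu$ lies in the zero set of a nonzero polynomial.

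If it does not, Fact~\ref{fact:semi} gives continuously differentiable choices $\mu'(\mu)$ and $\phi(\mu)$ on an open set. Differentiate $e(\phi(\mu))=\nabla\lambda_j(\mu)$ in a direction $u$, and take the inner product with $\mu'$. If $\lambda'$ is the eigenvalue of $\phi$, we get
\[
\nabla^2\lambda_j(\mu',u)=2\operatorname{Re}\bra{\partial_u\phi}H(\mu')\ket\phi=2\lambda'\operatorname{Re}\langle\partial_u\phi|\phi\rangle=0 ,
\]
since $\phi$ has constant norm. This holds for all $u$. By Lemma~\ref{lem:hessian}, $\mu'\in\R\mu$, which is a contradiction.

So for generic $\mu$, matching marginals force $\mu'\in\R\mu$. As $\mu'\ne0$, the vector $\phi$ is then an eigenvector of $H(\mu)$, with energy $\mu\cdot e(\phi)=\lambda_j$. Hence $\phi=\psi_j$ up to a phase.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $\psi=\psi_j$. Stationarity gives $K\mu=0$. Suppose $Kv=0$. For each $b$, the commutator $[H,E_b]$ is a combination of the strings $O$ that index the rows of $K$. So $T_j(E_b,H(v))=0$ for all $b$, and Lemma~\ref{lem:hessian} gives $v\in\R\mu$.

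The matrix $K$ has $O(n)$ rows and columns. Each row and column has $O(1)$ entries that can be nonzero, in known positions. Each such entry is $\pm2$ times the expectation of a Pauli string of weight $O(1)$. Measuring every qubit in a random Pauli basis, the stated number of copies gives an estimate with $\|\hat K-K\|\le\gamma\varepsilon/4$.

Let $\hat v$ be a unit vector that minimizes $\|\hat K\hat v\|_2$. Comparing with $\mu/\|\mu\|_2$ gives $\|K\hat v\|_2\le\gamma\varepsilon/2$. So the component of $\hat v$ orthogonal to $\mu$ has norm at most $\varepsilon/2$, and $\hat v$ is within $\varepsilon$ of one of $\pm\mu/\|\mu\|_2$.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:poly}}

Let $H\psi=\lambda\psi$, and let $U$ be Hermitian with mean $u$ in $\psi$. Then
\[
\|(H-\lambda)e^{-itU}\psi\|=\|(H-\lambda)(e^{-itU}-e^{-itu})\psi\|\le2|t|\,\|H\|\sqrt{\Var_\psi[U]} .
\]
Let $F(\omega)=\int f(t)e^{i\omega t}dt$ be the indicator of a bounded interval, convolved with a fixed smooth probability density rescaled to have support $[-s,s]$. The Fourier transform of the indicator is $O(1/|t|)$, so $\int|tf(t)|\,dt=O(1/s)$. If $F(0)=0$, then $F(\ad_U)H=\int f(t)e^{itU}(H-\lambda)e^{-itU}dt$. Hence
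\begin{equation}\label{eq:filter}
\|(F(\ad_U)H)\,\psi\|\le O(\|H\|/s)\sqrt{\Var_\psi[U]} .
\end{equation}
We apply this twice. Write $X_i=\sigma_i^++\sigma_i^-$, where $[Z_i,\sigma_i^\pm]=\pm2\sigma_i^\pm$. Normalize $\|v\|_\infty=1$, and put $\zeta^2=\Var_\psi[\sum_iv_iZ_i]$.

First take $U=\sum_iv_iZ_i$. There is an interval $(a,b)\subseteq[0,1]$ of length at least $1/n$ that contains no $|v_i|$. Let $I=\{i:|v_i|\ge b\}$, which is nonempty, and let $\tau_i$ be the sign of $v_i$. With $s=1/n$, choose $F$ equal to $1$ on $[2b,2]$ and to $0$ on $(-\infty,2a]$. Since $V$ commutes with $U$,
\[
L:=F(\ad_U)H=\sum_{i\in I}g_i\sigma_i^{\tau_i}.
\]
The reflected filter gives $L^\dagger$. By \eqref{eq:filter}, both $\|L\psi\|$ and $\|L^\dagger\psi\|$ are $O(n\|H\|\zeta)$. Since $\|L\|\le n$, the operator
\[
U'=[L,L^\dagger]=\sum_{i\in I}\tau_ig_i^2Z_i
\]
satisfies $\|U'\psi\|=O(n^2\|H\|\zeta)$.

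Now apply \eqref{eq:filter} to $U'$. The frequencies of $H$ under $\ad_{U'}$ are $0$ and $\pm2g_i^2$ for $i\in I$, and any two of them differ by at least $2\eta$. Fix $i\in I$. Filters with $s=\eta/2$ isolate $g_i\sigma_i^+$ and $g_i\sigma_i^-$, so
\[
|g_i|\,\|\sigma_i^\pm\psi\|=O(n^2\|H\|^2\zeta/\eta).
\]
On the other hand, $\|\sigma_i^+\psi\|^2+\|\sigma_i^-\psi\|^2=1$ and $g_i^2\ge\eta$. Therefore $\zeta^2=\Omega(\eta^3n^{-4}\|H\|^{-4})$.

For the learning statement, write $H=H_0+\sum_ih_iZ_i$ with $H_0$ known. In an eigenstate, the covariance of each $Z_i$ with $H$ is zero. Thus $\Xi h=-c$, where $\Xi$ is the covariance matrix of the $Z_i$, and $c_i$ is the symmetrized covariance of $Z_i$ with $H_0$. We have just shown that the least eigenvalue of $\Xi$ is at least $\eta^3/\mathrm{poly}(n)$. Estimating $\Xi$ and $c$ to inverse polynomial accuracy by Pauli measurements, and solving the linear system, gives $h$. \qed

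\end{document}
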